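# Generative Consistency of Hyperbolic Hypergraph Models using a Single Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hyperbolic Hypergraph Generator produces a random set of nodes by drawing a point of the hyperbolic plane and favoring the nodes near it. Its consistency theorem bounds the normalized Kullback–Leibler (KL) divergence between the true and generated hyperlink laws by two training errors plus $O_p(m^{-1/2})$, where $m$ is the number of observed hyperlinks. The existing proof imports the last term from a multiscale theorem on the Wasserstein convergence of empirical measures. We give an elementary, self-contained proof that needs no such theorem. We match a fresh latent point to an observed one using a single grid, and we allow the observed points to be chosen with unequal probabilities. Both the matching distance and the cost of this reweighting are controlled by Pearson's chi-square statistic, so the only sampling estimate required is a binomial variance. The theorem follows under its original assumptions, at its original rate, with explicit constants.

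## 1 Introduction

A hypergraph describes group interactions through subsets of a node set, called hyperlinks. Latent space generators learn from such data by assigning an embedding to each observed hyperlink and fitting a distribution to these embeddings. New hyperlinks are obtained by decoding draws from the fitted distribution. Anonymous (2027) develop a generator of this kind in the hyperbolic plane, with a training procedure named H2G. Their main guarantee, Theorem 2 of that paper, says that the generated hyperlink law approaches the true law whenever both training stages are accurate.

The difficulty in this theorem is present even when training is perfect. The generator then knows the latent distribution $P$ only through an empirical measure $P_m$, and $D_{\mathrm{KL}}(P\|P_m)$ is typically infinite. The original proof therefore transports $P$ onto $P_m$ and invokes the estimate $\mathbb E W_2^2(P,P_m)=O(m^{-1/2})$ of Fournier & Guillin (2015). That estimate rests on a coupling built recursively across nested partitions.

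Exact transport asks for more than the theorem needs. Moving a misplaced amount of mass has a cost that is linear in that amount, whereas slightly changing the weights of a mixture has a KL cost that is quadratic. On a planar grid with $N$ cells, the direct transport bound is of order $1/N+\sqrt{N/m}$, which gives only $m^{-1/3}$. A quadratic cost would give $1/N+N/m$, which reaches $m^{-1/2}$ without further scales.

In this work, we turn this observation into a proof. Some care is needed because a cell may contain few sample points or none, and placing large weights on those points would amplify their estimation errors. One rule handles both problems: if a cell holds less than half of its expected count, its mass is spread over the whole sample.

### 1.1 Related work

**Consistency of latent space generators.** Wu et al. (2025) reduce the KL error of hyperlink generation to errors in a latent space. Related decompositions appear in Hong et al. (2026) and, for networks, in Jiang et al. (2026). The closest work is Anonymous (2027, Proposition E.1), which contains the only earlier proof known to us of the theorem studied here. The model, the error measures, and the theorem are theirs. We also keep their comparison of the true and fitted decoders, which combines a quadratic Bernoulli bound with the triangle inequality, and we prove it again below.

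**Empirical measures in Wasserstein distance.** Nested partitions underlie the bounds of Dereich et al. (2013) and Fournier & Guillin (2015). Weed & Bach (2019) give a concise general version. The Fourier argument of Bobkov & Ledoux (2021) avoids partitions, but passing through its planar $W_1$ bound would lose a factor $\sqrt{\log m}$ here.

**Divergences between mixtures.** The KL divergence between two mixtures is at most the divergence between their weights plus the average divergence between their components. This standard consequence of the log-sum inequality appears in Do (2003) and Chérief-Abdellatif & Alquier (2018, Lemma 6.1); Nguyen (2013) gives a counterpart based on exact transport. Relaxing a marginal constraint at an entropy cost is the idea behind unbalanced optimal transport (Liero et al., 2018), for which Struleva et al. (2025) derive empirical rates through dyadic partitions. Capping weights is familiar from importance sampling (Ionides, 2008). We claim none of these ideas. Our contribution is the matching in Lemma 1 and its use in place of the multiscale argument.

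### 1.2 Contribution and organization of the paper

This paper makes two contributions:

1. We prove the generative consistency theorem at full strength from a single partition. The tools are the inequalities of Jensen, Cauchy–Schwarz, and Markov, a second-order Taylor bound, and the binomial variance.
2. The same calculation gives a smaller remainder for latent distributions with thin support: $m^{-2/3}$ on a curve of finite length and $m^{-1}$ on a finite set.

Section 2 sets out the model and the training errors. Section 3 states the results and compares the two proofs, and Section 4 discusses their scope. Appendix A contains all proofs.

## 2 Generating hyperlinks from estimated embeddings

We recall the setting of Anonymous (2027) in slightly lighter notation.

### 2.1 Hyperbolic space and the hyperlink law

Write $\langle x,y\rangle_{\mathrm L}=x_1y_1+x_2y_2-x_3y_3$, and let

$$
\mathcal M=\{x\in\mathbb R^3:\langle x,x\rangle_{\mathrm L}=-1,\ x_3>0\},
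\qquad d(x,y)=\operatorname{arcosh}(-\langle x,y\rangle_{\mathrm L}).
$$

The hyperbolic plane of curvature $-K$ is $\mathcal M$ with distance $K^{-1/2}d$. Let $B_R$ be the closed $d$-ball of radius $R$ about $o=(0,0,1)$. This choice of center loses no generality, since an isometry can move any point to $o$.

Node $i\in[n]$ has a position $z_i\in\mathcal M$ and a popularity parameter $\alpha_i\in\mathbb R$. For $f\in\mathcal M$, let $q_f$ be the law of the random subset of $[n]$ that contains each $i$ independently with probability $\sigma(\eta_i(f))$, where

$$
\eta_i(f)=\alpha_i-K^{-1/2}d(f,z_i),\qquad \sigma(t)=1/(1+e^{-t}).
$$

For a latent distribution $P$ on $\mathcal M$, the true hyperlink law is $P_E=\int q_f\,P(\mathrm df)$.

### 2.2 The fitted generator and its errors

The observed hyperlinks have latent embeddings $f_1,\dots,f_m$. Training returns estimates $\widehat K,\widehat\alpha_i,\widehat z_i,\widehat f_j$ and a latent distribution $\widehat P$. These may depend on the data in any way. Define $\widehat\eta_i$ and $\widehat q_g$ by substituting the estimates into $\eta_i$ and $q_g$. Given the training output, a generated hyperlink has law $\widehat P_E=\int\widehat q_g\,\widehat P(\mathrm dg)$.

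For an isometry $T$ of $(\mathcal M,d)$, put

$$
r^2(T)=\frac1n\sum_{i=1}^n\big\{(\widehat\alpha_i-\alpha_i)^2+d(T\widehat z_i,z_i)^2\big\}
+(\widehat K^{-1/2}-K^{-1/2})^2+\frac1m\sum_{j=1}^m d(T\widehat f_j,f_j)^2 .
$$

With $\widehat\mu_m=m^{-1}\sum_j\delta_{\widehat f_j}$, the estimation and reconstruction errors are

$$
r_{m,n}^2=\inf_T r^2(T),\qquad
\varepsilon_m^2=W_2^2(\widehat\mu_m,\widehat P)=\inf_\gamma\int d(x,y)^2\,\gamma(\mathrm dx,\mathrm dy),
$$

where $\gamma$ ranges over the couplings of $\widehat\mu_m$ and $\widehat P$. The bootstrap version of H2G takes $\widehat P=\widehat\mu_m$, and the diffusion version learns $\widehat P$ from $\widehat\mu_m$. Our assumptions are those of the original theorem.

**Condition 1** (Geometric boundedness)**.** *There are constants $R<\infty$ and $0<k_-<k_+<\infty$, free of $m$ and $n$, such that $P(B_R)=1$, every $z_i$ belongs to $B_R$, and $K,\widehat K\in[k_-,k_+]$. The points $f_1,\dots,f_m$ are i.i.d. with law $P$, and $\int d(o,g)^2\,\widehat P(\mathrm dg)<\infty$.*

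Throughout, $C_0=(1+4R^2+4/k_-)/8$.

## 3 Matching and reweighting

In this section, we state the consistency theorem and the two results that lead to it.

**Theorem 1** (Generative consistency; Theorem 2 of Anonymous, 2027, with explicit constants)**.** *Assume Condition 1. For all $m,n\ge1$, almost surely,*

$$
\frac1nD_{\mathrm{KL}}(P_E\|\widehat P_E)\le 3C_0\,(r_{m,n}^2+\varepsilon_m^2)+\xi_m,
$$

*where $\xi_m\ge0$ is a function of $f_1,\dots,f_m$ satisfying*

$$
\mathbb E\,\xi_m\le\big(8C_0\sinh^2R+64C_0R^2+8\big)\,m^{-1/2}.
$$

*In particular, $\xi_m=O_p(m^{-1/2})$ uniformly in $n$. The normalized divergence therefore tends to zero in probability whenever $m\to\infty$ and $r_{m,n}+\varepsilon_m=o_p(1)$.*

**Matching a fresh embedding to the sample.** An *$h$-partition* is a family of disjoint Borel cells $A_1,\dots,A_N\subseteq B_R$, each of diameter at most $h$, whose masses $p_a=P(A_a)$ are positive and sum to one. Almost surely every $f_j$ lies in a cell, and we work on this event. Let $\widehat p_a$ be the fraction of indices $j$ with $f_j\in A_a$, and define Pearson's statistic by

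$$
\chi^2=\sum_{a=1}^N\chi_a^2,\qquad \chi_a^2=\frac{(\widehat p_a-p_a)^2}{p_a}.
$$

Since $m\widehat p_a$ is binomial with variance $mp_a(1-p_a)$,

$$
\mathbb E\chi^2=\sum_{a=1}^N\frac{1-p_a}{m}=\frac{N-1}{m}. \tag{1}
$$

Call $A_a$ *good* if $\widehat p_a\ge p_a/2$, and *bad* otherwise. Holding the sample fixed, draw $F\sim P$ and choose an index $J\in[m]$ as follows:

- If $F$ falls in a good cell, choose $J$ uniformly among the indices $j$ with $f_j$ in that cell.
- If $F$ falls in a bad cell, choose $J$ uniformly from $[m]$.

Let $w_j$ be the probability that $J=j$. We write $\mathbb E_*$ for expectation over auxiliary draws such as $(F,J)$, with the sample and the training output fixed.

**Lemma 1** (Properties of the matching)**.** *The matching satisfies*

$$
\text{(a)}\ \ 0<w_j\le\frac3m,\qquad
\text{(b)}\ \ \mathbb E_*\,d(F,f_J)^2\le h^2+16R^2\chi^2,\qquad
\text{(c)}\ \ \sum_{j=1}^m w_j\log(mw_j)\le2\chi^2 .
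$$

By (a), averaging the training errors over $J$ inflates them by at most a factor of three, however they depend on the sample. Part (b) bounds the cost of replacing $F$ by $f_J$, and part (c) bounds the cost of making $J$ uniform. The log-sum inequality adds these costs.

**Proposition 1** (A bound from any partition)**.** *Under Condition 1, for each $h$-partition, almost surely,*

$$
\frac1nD_{\mathrm{KL}}(P_E\|\widehat P_E)\le
3C_0\,(r_{m,n}^2+\varepsilon_m^2)+C_0h^2+\Big(16C_0R^2+\frac2n\Big)\chi^2. \tag{2}
$$

By Equation 1, the last two terms have mean $O(h^2+N/m)$. A grid with $h^2\asymp m^{-1/2}$ and $N=O(m^{1/2})$ then gives Theorem 1. The proofs are in Appendices A.1–A.3.

**Comparison with the original proof.** The original proof is brief when the Fournier–Guillin theorem is taken as given. Table 1 compares the two arguments with that dependency included.

| Step | Original proof | This proof |
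|---|---|---|
| Comparing decoders | Quadratic Bernoulli bound | The same |
| Passing to mixtures | KL chain rule and marginalization | Log-sum inequality |
| Separating the errors | Triangle inequality for $W_2$ | Triangle inequality for $d$, and $w_j\le3/m$ |
| Matching $P$ to the sample | Recursive coupling over nested partitions | A two-case rule on one partition |
| Sampling estimate | Deviation bounds at every scale, summed over scales | Equation 1 |

Table 1: Ingredients of the two complete proofs.

Avoiding $W_2(P,P_m)$ can also improve the rate. Suppose that for every $h\in(0,1]$ there is an $h$-partition with at most $Mh^{-s}$ cells, where $M$ and $s\ge0$ are fixed. Taking $h=m^{-1/(2+s)}$ in Equations 1 and 2 gives a remainder with mean $O(m^{-2/(2+s)})$. This is $m^{-2/3}$ for a curve of finite length and $m^{-1}$ for a finite set. By contrast, $\mathbb EW_2^2(P,P_m)$ has order $m^{-1/2}$ even when $P$ is uniform on two points (Fournier & Guillin, 2015, Section 1.2).

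## 4 Conclusion

We have proved the generative consistency of H2G using one partition and one variance computation. The simplification is possible because the KL divergence between mixtures tolerates small changes in their weights, so the latent distribution need not be transported exactly onto the sample.

The argument has limits. Like the original theorem, Theorem 1 concerns a two-dimensional latent space. For full-dimensional distributions in dimension $s\ge3$, our rate $m^{-2/(2+s)}$ is weaker than the one given by multiscale transport. We also do not revisit the separate results of Anonymous (2027) on curvature identifiability and on the sizes of $r_{m,n}$ and $\varepsilon_m$, none of which enters the consistency theorem.

## References

Anonymous. Generative modeling of hypergraphs using latent hyperbolic geometry. Submission to the *International Conference on Learning Representations*, 2027.

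Sergey G. Bobkov and Michel Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31(6):2567–2584, 2021.

Badr-Eddine Chérief-Abdellatif and Pierre Alquier. Consistency of variational Bayes inference for estimation and model selection in mixtures. *Electronic Journal of Statistics*, 12(2):2995–3035, 2018.

Steffen Dereich, Michael Scheutzow, and Reik Schottstedt. Constructive quantization: Approximation by empirical measures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49(4):1183–1203, 2013.

Minh N. Do. Fast approximation of Kullback–Leibler distance for dependence trees and hidden Markov models. *IEEE Signal Processing Letters*, 10(4):115–118, 2003.

Nicolas Fournier and Arnaud Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162(3):707–738, 2015.

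Xinyi Hong, Shuntuo Xu, and Zhou Yu. HYVINT: Intensity-driven hypergraph generation with variational embeddings. *arXiv preprint arXiv:2605.16836*, 2026.

Edward L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17(2):295–311, 2008.

Feifan Jiang, Yinan Bu, Shihao Wu, Gongjun Xu, and Ji Zhu. Efficient synthetic network generation via latent embedding reconstruction. *arXiv preprint arXiv:2606.00934*, 2026.

Matthias Liero, Alexander Mielke, and Giuseppe Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211:969–1117, 2018.

XuanLong Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. *Annals of Statistics*, 41(1):370–400, 2013.

Marina Struleva, Shayan Hundrieser, Dominic Schuhmacher, and Axel Munk. Sharp convergence rates of empirical unbalanced optimal transport for spatio-temporal point processes. *arXiv preprint arXiv:2509.04225*, 2025.

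Jonathan Weed and Francis Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25(4A):2620–2648, 2019.

Shihao Wu, Junyi Yang, Gongjun Xu, and Ji Zhu. Denoising diffused embeddings: A generative approach for hypergraphs. *arXiv preprint arXiv:2501.01541*, 2025.

## A Proofs of theoretical results

We first verify the properties of the matching, then compare the two hyperlink laws, and finally choose the grid.

### A.1 Proof of Lemma 1

*Proof.* A bad cell has $p_a-\widehat p_a>p_a/2$, and hence $p_a\le4\chi_a^2$. The total $P$-mass $\beta$ of the bad cells is therefore at most $4\chi^2$. The distance $d(F,f_J)$ is at most $h$ when $F$ is in a good cell and at most $2R$ otherwise. This proves (b).

For $f_j\in A_a$, set $u_j=p_a/\widehat p_a\le2$ if $A_a$ is good, and $u_j=0$ if it is bad. The matching rule gives

$$
mw_j=u_j+\beta\le3 .
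$$

If $u_j=0$, a bad cell exists and $\beta>0$. Thus $w_j>0$ for every $j$, and (a) follows.

The numbers $mw_j-1$ average to zero, so subtracting $\beta$ from each can only increase their mean square. Together with $\log t\le t-1$, this gives

$$
\sum_jw_j\log(mw_j)\le\sum_jw_j(mw_j-1)=\frac1m\sum_j(mw_j-1)^2\le\frac1m\sum_j(u_j-1)^2 .
$$

In the last expression, a good cell contributes $(p_a-\widehat p_a)^2/\widehat p_a\le2\chi_a^2$, and a bad cell contributes $\widehat p_a\le p_a/2\le2\chi_a^2$. Summing over cells proves (c). □

### A.2 Proof of Proposition 1

*Proof.* Fix the sample, the training output, an isometry $T$, and a coupling $\gamma$ of $\widehat\mu_m$ and $\widehat P$. Let $\nu_j$ be the conditional law, under $\gamma$, of the second coordinate given that the first equals $\widehat f_j$. Then

$$
\gamma=\frac1m\sum_j\delta_{\widehat f_j}\otimes\nu_j,\qquad \widehat P=\frac1m\sum_j\nu_j,
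$$

even if some of the $\widehat f_j$ coincide. Draw $(F,J)$ by the matching rule, and then draw $G\sim\nu_J$.

**Comparing the mixtures.** Let $\lambda_j$ be the law of $F$ given $J=j$. For each $e\subseteq[n]$,

$$
P_E(e)=\sum_j\iint w_j\,q_f(e)\,\lambda_j(\mathrm df)\nu_j(\mathrm dg),\qquad
\widehat P_E(e)=\sum_j\iint \frac1m\,\widehat q_g(e)\,\lambda_j(\mathrm df)\nu_j(\mathrm dg).
$$

For positive integrable functions $\varphi$ and $\psi$, Jensen's inequality for $t\log t$ gives the log-sum inequality $(\int\varphi)\log(\int\varphi/\int\psi)\le\int\varphi\log(\varphi/\psi)$. Apply it to these two representations, with $\varphi=w_jq_f(e)$ and $\psi=\widehat q_g(e)/m$ viewed as functions of $(j,f,g)$. Summing over $e$ yields

$$
D_{\mathrm{KL}}(P_E\|\widehat P_E)\le\sum_jw_j\log(mw_j)+\mathbb E_*D_{\mathrm{KL}}(q_F\|\widehat q_G). \tag{3}
$$

**Comparing the decoders.** Let $b(t)=\log(1+e^t)$. The KL divergence between Bernoulli laws with logits $t$ and $t'$ equals $b(t')-b(t)-b'(t)(t'-t)$. Because $b''\le1/4$, this is at most $(t-t')^2/8$. Divergences add over independent coordinates, so

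$$
D_{\mathrm{KL}}(q_F\|\widehat q_G)\le\frac18\sum_{i=1}^n\{\eta_i(F)-\widehat\eta_i(G)\}^2 .
$$

We have $d(G,\widehat z_i)=d(TG,T\widehat z_i)$, $d(F,z_i)\le2R$, and $\widehat K\ge k_-$. The triangle inequality therefore gives

$$
\begin{aligned}
|\eta_i(F)-\widehat\eta_i(G)|\le{}&|\widehat\alpha_i-\alpha_i|+2R\,|\widehat K^{-1/2}-K^{-1/2}|\\
&+k_-^{-1/2}\big\{d(T\widehat z_i,z_i)+d(F,f_J)+d(f_J,T\widehat f_J)+d(\widehat f_J,G)\big\}.
\end{aligned}
$$

The squares of the six coefficients sum to $8C_0$. By Cauchy–Schwarz, the square of the left side is at most $8C_0$ times the sum of the six squared errors. For the last two errors, Lemma 1(a) gives

$$
\mathbb E_*\,d(f_J,T\widehat f_J)^2\le\frac3m\sum_jd(f_j,T\widehat f_j)^2,\qquad
\mathbb E_*\,d(\widehat f_J,G)^2\le3\int d^2\,\mathrm d\gamma .
$$

Averaging over $i$, we obtain

$$
\frac1n\,\mathbb E_*D_{\mathrm{KL}}(q_F\|\widehat q_G)\le
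C_0\Big\{3r^2(T)+3\int d^2\,\mathrm d\gamma+\mathbb E_*\,d(F,f_J)^2\Big\}. \tag{4}
$$

Divide Equation 3 by $n$, and insert Equation 4 and Lemma 1(b)–(c). Taking the infimum over $T$ and $\gamma$ proves Equation 2. □

### A.3 Proof of Theorem 1

*Proof.* For $x,y\in\mathcal M$,

$$
d(x,y)^2\le2\{\cosh d(x,y)-1\}=\langle x-y,x-y\rangle_{\mathrm L}\le(x_1-y_1)^2+(x_2-y_2)^2 .
$$

Every $x\in B_R$ satisfies $x_1^2+x_2^2=\sinh^2d(o,x)\le\sinh^2R$. Divide the square $[-\sinh R,\sinh R]^2$ into an $L\times L$ grid with $L=\lceil m^{1/4}\rceil$, assigning each boundary point to one square. Group the points of $B_R$ by the square containing $(x_1,x_2)$, and discard the groups of $P$-mass zero. The result is a nonrandom $h$-partition with

$$
h^2=\frac{8\sinh^2R}{L^2}\le\frac{8\sinh^2R}{\sqrt m},\qquad N\le L^2\le4\sqrt m .
$$

Proposition 1 gives the asserted inequality with $\xi_m=C_0h^2+(16C_0R^2+2)\chi^2$. By Equation 1, $\mathbb E\chi^2\le4m^{-1/2}$, which yields the stated bound on $\mathbb E\xi_m$. Markov's inequality then gives $\xi_m=O_p(m^{-1/2})$ uniformly in $n$, and the consistency statement follows. □
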